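\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\algorithmicrequire}{\textbf{Inputs:}}
\renewcommand{\algorithmicensure}{\textbf{Return:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sparse Consistent Reconstruction from One-Bit Measurements Is NP-Hard for Typical Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The basic decoding task in one-bit compressed sensing is to find an $s$-sparse vector that reproduces the signs $y=\sign(A\hat x)$ of an $s$-sparse signal. We prove that, for worst-case signals, this task is NP-hard for all but a vanishing fraction of Gaussian matrices $A\in\R^{m\times n}$, although the measurements are noiseless. This holds when $n^{\alpha}\le s\le n/2$ and $s^{1+\alpha}\le m\le n^{1/\alpha}$, for any fixed $\alpha\in(0,1)$. It remains true if the decoder may use $s^{1-\epsilon}$ extra nonzero entries and get $s^{1-\epsilon}$ signs wrong, for any fixed $\epsilon>0$. The exponent is optimal, since binary iterative hard thresholding gets only $O(s\log^{3/2}(mn))$ signs wrong. Under the randomized exponential time hypothesis, the polynomial margins can be replaced by polylogarithmic ones.
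\end{abstract}

\section{Introduction}

Finding the sparsest solution of a linear system is NP-hard \cite{Nat}. Compressed sensing is practical because this difficulty disappears for random matrices. If $A\in\R^{m\times n}$ is Gaussian and $m\ge Cs\log(en/s)$, then with high probability a linear program recovers every $s$-sparse signal $\hat x$ from $A\hat x$ \cite{CT,Don}. The signal may even be chosen by an adversary who has seen $A$. This paper shows that the difficulty returns, for the same matrices, when only the signs of the measurements are kept.

\subsection{One-Bit Compressed Sensing}

In the model of Boufounos and Baraniuk \cite{BB}, a nonzero sparse signal is observed through
$$y=\sign(A\hat x)\in\{-1,1\}^m.$$
Many signals share the same signs, and the decoder is asked for one that explains the data as well as $\hat x$ does. In the terminology of \cite{JLBB,LGX}, a nonzero vector $x^\sharp$ is a \emph{solution} if it is
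\begin{itemize}
\item[(i)] consistent: $\sign(Ax^\sharp)=y$;
\item[(ii)] sparse: $\|x^\sharp\|_0\le\|\hat x\|_0$.
\end{itemize}
Jacques, Laska, Boufounos and Baraniuk \cite[Theorem 2]{JLBB} showed that, for a typical Gaussian matrix and simultaneously for all $s$-sparse signals, every solution has the direction of $\hat x$ up to an error $O(\frac sm\log\frac{mn}{s})$. We ask whether the decoder in their theorem can be implemented in polynomial time.

\subsection{Previous Work}

A solution can be obtained from the program
\begin{equation}\label{eq:l0}
\min\ \|x\|_0\qquad\text{s.t.}\quad \sign(Ax)=y,\quad \|x\|_2=1.
\end{equation}
Its $\ell_1$ relaxations were studied in \cite{BB,LWYB,PV}. Greedy methods include matching sign pursuit \cite{Bou} and binary iterative hard thresholding (BIHT) \cite{JLBB}. Liu, Gong and Xu \cite{LGX} showed that one known index of $\supp(\hat x)$ is enough to eliminate the normalization. What remains is to find the sparsest point of a polyhedron, and their sign truncated matching pursuit (STrMP) attacks this problem greedily. They proposed analyzing it with the tools developed for orthogonal matching pursuit. Their reduced problem is the starting point of the present work.

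Later analyses bound the distance to the signal. After the work of Friedlander, Jeong, Plan and Y\i lmaz \cite{FJPY}, Matsumoto and Mazumdar \cite{MM} proved that normalized BIHT has error $s/m$ up to logarithmic factors, uniformly over sparse signals. Recent papers treat BIHT without normalization \cite{MMu} and instance optimality \cite{CM}. These bounds do not show that the output is consistent.

On the negative side, sparse solutions of linear equations and inequalities are hard to find or approximate for specially constructed matrices \cite{Nat,AK,FKT}. Hardness for a matrix fixed in advance, again specially constructed, appears in \cite{BN,ZWJ}. For Gaussian data there are lower bounds based on lattice assumptions. They concern learning halfspaces from noisy labels \cite{DKR}, and sparse regression with an essentially Gaussian design and too few samples to identify the signal \cite{GVV}. To our knowledge, no NP-hardness result was known for \eqref{eq:l0} with a Gaussian matrix.

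\subsection{Our Contribution}

We prove that a typical Gaussian matrix admits a reduction from an NP-complete problem to its own decoding problem. The reduction receives the matrix and leaves it unchanged. It writes the instance into the signs $y$ alone.

The reduction tolerates errors in both (i) and (ii). Call a nonzero $x$ an \emph{$(s,\Delta)$-solution} for $y$ if
\begin{equation}\label{eq:slack}
\|x\|_0\le s+\Delta\qquad\text{and}\qquad \#\{i:\sign(Ax)_i\ne y_i\}\le\Delta,
\end{equation}
and call $\Delta$ the \emph{slack}. Let $2s\le n$ and $m\le\poly(n)$, and consider decoders that must work for all $s$-sparse signals.
\begin{itemize}
\item If $\mathrm{NP}\ne\mathrm{RP}$ and $s,m\ge n^\alpha$, no polynomial-time decoder always finds a solution. This covers both $m\asymp s\log n$ and $m\gg n$.
\item If moreover $m\ge s^{1+\alpha}$, no such decoder achieves slack $s^{1-\epsilon}$. Normalized BIHT achieves slack $O(s\log^{3/2}(mn))$, so the threshold for efficient decoding is $s^{1+o(1)}$.
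\item Under the randomized exponential time hypothesis, slack $s/\log^{30}n$ is out of reach whenever $s\ge\log^{30}n$ and $m\ge s\log^{18}n$.
\end{itemize}
The hard signals depend on $A$, as the uniform guarantees of \cite{CT,JLBB,MM} allow. We prove no lower bound for a signal chosen independently of $A$.

The proof uses the sharp threshold for linear separability of Gaussian data. This phenomenon goes back to Cover \cite{Cov}, and the criterion we use is of the type found by Cand\`es and Sur \cite{CS}. We derive it from Gordon's inequality \cite{Gor,TOH}. The new step is to choose signs that place exponentially many supports at this threshold together, and to let a cubic polynomial decide which of them are feasible.

\subsection{Terminology and Organization}

A Gaussian matrix or vector has independent standard normal entries. The rows of $A$ are $a_1^\top,\dots,a_m^\top$. We write $[n]=\{1,\dots,n\}$, $\mathbf 1_T$ for the indicator vector of $T$, and $\|\cdot\|$ for the Euclidean or operator norm. We set $\sign(0)=1$ and $(t)_-=\min\{t,0\}$, and apply both entrywise. The angle between two vectors is $\theta(x,x')$, and $d_H(y,y')$ is the number of entries in which $y$ and $y'$ differ. Logarithms are natural. The letters $C,c$ denote positive absolute constants whose values may change.

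Section 2 presents the reduction and the hardness theorems. Section 3 shows that the slack is nearly optimal, and Section 4 concludes. The proofs are in Appendix A, and a rounding procedure is described in Appendix B.

\section{The Reduction}

An \emph{instance of size $K$} is a pair $(G,j)$, where $G$ is a family of at most $K$ three-element subsets of $[K]$ and $j\in[K]$. A set $J\subset[K]$ is \emph{independent} if it contains no member of $G$. Deciding whether there is an independent set of size $j$ is NP-complete. Indeed, given a graph, add a private new vertex to each edge. The smallest set meeting all the resulting triples has the size of a minimum vertex cover, and its complement is a maximum independent set. Here $K$ is the number of vertices plus the number of edges of the graph.

\begin{theorem}\label{th:red}
There is an absolute constant $K_0$ with the following property. Suppose that the integers $K,s,m,n$ satisfy
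\begin{equation}\label{eq:range}
K\ge\max\{K_0,\log(mn)\},\qquad s\ge K^{27},\qquad m\ge K^{16}s,\qquad n\ge 2s,
\end{equation}
and put $\Delta=s/K^{27}$. Let $A\in\R^{m\times n}$ be Gaussian. With probability at least $1-\exp(-s/K^{17})$, simultaneously for all instances $(G,j)$ of size $K$, the vector $y$ defined in Algorithm \ref{alg:enc} has these properties.
\begin{itemize}
\item[(a)] It can be computed in time $\poly(m,n)$ from the first $O(s)$ binary digits of the entries of $A$.
\item[(b)] If $G$ has an independent set of size $j$, then $y=\sign(A\hat x)$ for some $\hat x$ with $\|\hat x\|_0=s$.
\item[(c)] From the support of any $(s,\Delta)$-solution for $y$, Algorithm \ref{alg:round} computes an independent set of size at least $j$ in polynomial time.
\end{itemize}
\end{theorem}

In particular, if $G$ has no independent set of size $j$, then $y$ has no $(s,\Delta)$-solution.

To state the consequences, we fix the model. An algorithm may be randomized, accesses $A$ by reading binary digits of its entries, and only has to output the support of its answer. It \emph{decodes $A$ with slack $\Delta$} if, for every nonzero $\hat x$ with $\|\hat x\|_0\le s$, it returns the support of an $(s,\Delta)$-solution with probability at least $1/2$ on input $(A,s,\sign(A\hat x))$. It \emph{decodes $A$ exactly} if, for every such $\hat x$, it returns the support of a solution with probability at least $1/2$. In the latter case it may also be told $\|\hat x\|_0$.

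We call a decoding task \emph{tractable} if some algorithm with running time $\poly(n)$ performs it, for all large $n$, on a set of matrices of Gaussian measure at least $1/\poly(n)$. The randomized exponential time hypothesis says that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$.

\begin{theorem}\label{th:hard}
Fix $\alpha,\epsilon\in(0,1)$. Let the integers $s=s(n)$ and $m=m(n)$ be computable in time $\poly(n)$, with $2s\le n$ and $m\le n^{1/\alpha}$. All conditions on $s$ and $m$ are required only for large $n$.
\begin{itemize}
\item[(a)] If $\mathrm{NP}\ne\mathrm{RP}$ and $\min\{s,m\}\ge n^\alpha$, exact decoding is not tractable.
\item[(b)] If $\mathrm{NP}\ne\mathrm{RP}$, $s\ge n^\alpha$ and $m\ge s^{1+\alpha}$, decoding with slack $s^{1-\epsilon}$ is not tractable.
\item[(c)] If the randomized exponential time hypothesis holds, $s\ge\log^{30}n$ and $m\ge s\log^{18}n$, decoding with slack $s/\log^{30}n$ is not tractable.
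\item[(d)] Suppose that $\mathrm{NP}\not\subset\mathrm{P/poly}$ and that $s,m$ are as in (b). Draw one Gaussian matrix $A^{(n)}\in\R^{m\times n}$ for each $n$. Almost surely, no family of polynomial-size circuits with input $y$ decodes $A^{(n)}$ with slack $s^{1-\epsilon}$ for all large $n$, even if the circuits depend arbitrarily on the matrices.
\end{itemize}
\end{theorem}

We now construct $y$. Set
\begin{equation}\label{eq:par}
b=\Big\lfloor\frac{s}{K^{19}}\Big\rfloor,\quad d=s-1-(K-j)b,\quad \eta=K^{-5},\quad \delta=(1-K^{-7})\frac{\pi d}{\sqrt3\,m}.
\end{equation}
Let $T,I_1,\dots,I_K$ be consecutive disjoint intervals of $[n]$ with $|T|=d+1$ and $|I_l|=b$. They fit because $s+jb\le2s\le n$. A budget of $s$ indices pays for $T$ and for all but $j$ of the blocks $I_l$. Define
\begin{equation}\label{eq:vec}
u=\frac{\mathbf 1_T}{\sqrt{d+1}},\qquad u_l=\frac{\mathbf 1_{I_l}}{\sqrt b},\qquad v^*=\frac1{\sqrt j}\sum_{l=1}^K u_l.
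\end{equation}
The family $G$ enters through the cubic forms
\begin{equation}\label{eq:poly}
P(\xi)=\sum_{E\in G}\prod_{l\in E}\xi_l,\qquad Q(z)=P(\ip{z,u_1},\dots,\ip{z,u_K}),
\end{equation}
where $\xi\in\R^K$ and $z\in\R^n$.

Here is the idea, which Appendix A makes precise. Suppose first that $y$ is the sign vector of $u/\delta+v^*$, which has more than $s$ nonzero entries. A decoder must keep nearly all of $T$, so it must omit a part $r$ of $v^*$. It can compensate by moving in the $d$ directions inside $T$ that are orthogonal to $u$. To leading order, this restores consistency exactly when $\delta\|r\|<\pi d/(\sqrt3m)$. Omitting any $j$ blocks gives $\|r\|=1$, so by \eqref{eq:par} all these choices are barely feasible.

Now add $\eta Q(a_i)$ to the $i$th measurement before taking its sign. This raises the cost of omitting $r$ by a positive multiple of $\eta Q(r)$. The omitted blocks must then form an independent set. Algorithm \ref{alg:enc} summarizes the construction.

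\begin{algorithm}[htb]
\caption{Encoding an Instance in the Signs}\label{alg:enc}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$, $s$, and an instance $(G,j)$ of size $K$
\STATE Form $\eta,\delta,u,v^*,Q$ by \eqref{eq:par}--\eqref{eq:poly}.
\STATE For $a\in\R^n$, let $p(a)=\max\{-1,\min\{1,\eta Q(a)\}\}$.
\STATE Let $q(a)=\ip{a,v^*}+p(a)$ and $t(a)=\ip{a,u}/\delta+q(a)$.
\ENSURE $y=(\sign t(a_1),\dots,\sign t(a_m))$
\end{algorithmic}
\end{algorithm}

\begin{remark}
The proof gives $T\subset\supp(\hat x)$ and $\theta(\hat x,u/\delta+v^*)=O(s/m)$. The reduction knows $T$ and $u/\delta+v^*$. Hence hardness persists if the decoder is told all but a fraction $K^{-18}$ of the support, together with an estimate of accuracy $O(s/m)$.
\end{remark}

\begin{remark}
In particular, the decoder may be given a correct first index $j_0\in T$. Almost surely no column of $A$ is orthogonal to any sign vector, so \cite[Theorem 1]{LGX} converts an optimal point of the reduced program behind STrMP into a solution. That program is therefore also NP-hard for typical Gaussian matrices, in the range of Theorem \ref{th:hard}(a). Under the hypotheses of Theorem \ref{th:hard}(b), no polynomial-time pursuit reaches consistency for all signals with $s+s^{1-\epsilon}$ atoms, whatever its selection rule.
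\end{remark}

\begin{remark}
The powers of $K$ and $\log n$ have not been optimized. The results are asymptotic and concern worst-case signals, so they do not conflict with the good performance on random signals reported in \cite{JLBB,LGX}.
\end{remark}

\section{Optimality of the Slack}

The slack in Theorem \ref{th:hard}(b) cannot be raised to $s^{1+\epsilon}$. This is a short consequence of the theorem of Matsumoto and Mazumdar \cite{MM}. As in their work, BIHT is run in exact arithmetic. Each iteration consists mainly of two matrix--vector products.

\begin{theorem}\label{th:up}
Let $1\le s\le n/2$, $m\ge2$, and let $A\in\R^{m\times n}$ be Gaussian. With probability at least $1-2e^{-s}$, for every nonzero $s$-sparse $\hat x$, normalized BIHT returns after $\lceil\log_2\log_2(2m)\rceil$ iterations an $s$-sparse unit vector $x$ with
$$d_H(\sign(Ax),\sign(A\hat x))\le Cs\log^{3/2}(mn).$$
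\end{theorem}

The fraction of wrong signs is the Hamming error used to compare algorithms in \cite{JLBB,LGX}. Under the hypotheses of Theorem \ref{th:hard}(b), the best Hamming error that an efficient $s$-sparse decoder can guarantee for all signals is therefore $s^{1+o(1)}/m$. Under those of Theorem \ref{th:hard}(c), it is $s/m$ up to polylogarithmic factors. Exhaustive search achieves zero.

\section{Conclusion}

For noiseless linear measurements, a Gaussian matrix with enough rows makes $\ell_0$ minimization easy for all sparse signals. For noiseless one-bit measurements with polynomially related $s,m,n$, the problem remains NP-hard. When $m\ge s^{1+\alpha}$, so does its relaxation with slack $s^{1-\epsilon}$, and this exponent is optimal. The direction of the signal can thus be estimated efficiently at a nearly optimal rate, while the sparse consistent decoder that first achieved this rate cannot be implemented efficiently unless $\mathrm{NP}=\mathrm{RP}$. Our argument does not address slack proportional to $s$, signals independent of the matrix, or specially designed matrices.

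\appendix
\section{Proofs of Theorems 1, 2 and 3}

We need two lemmas, both consequences of standard results.

\begin{lemma}\label{lem:vc}
Let $1\le s\le n/2$ and let $A\in\R^{m\times n}$ be Gaussian. With probability at least $1-e^{-s}$, for all nonzero $2s$-sparse $x,x'$, the numbers $X=d_H(\sign(Ax),\sign(Ax'))$ and $Y=m\,\theta(x,x')/\pi$ satisfy
$$X\le 2Y+Cs\log(mn),\qquad Y\le 2X+Cs\log(mn).$$
\end{lemma}

\begin{proof}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. Suppose that a class of sets has at most $N$ traces on any $2m$ points. For a set in the class, let $X$ count how many of $m$ i.i.d.\ samples it contains, and let $Y=\E X$. Then, with probability at least $1-2\beta$, every set satisfies
$$|X-Y|\le2\sqrt{\max\{X,Y\}\log(4N/\beta)}.$$
Consequently $\max\{X,Y\}\le2\min\{X,Y\}+4\log(4N/\beta)$.

Apply this to the sets $\{a:\sign\ip{a,x}\ne\sign\ip{a,x'}\}$, whose Gaussian measure is $\theta(x,x')/\pi$. Sauer's lemma gives $N\le\big(\binom n{2s}(2m+1)^{2s}\big)^2$. Take $\beta=e^{-s}/2$.
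\end{proof}

\begin{lemma}\label{lem:gor}
Fix $z\in\R^M$ and $\rho\ge0$. Let $B\in\R^{M\times d}$, $\gamma\in\R^M$ and $h\in\R^d$ be independent and Gaussian. Then
\begin{align*}
&\PP\{\text{no $w$ with $\|w\|\le\rho$ has } z+Bw>0\}\\
&\hspace{4cm}\le2\,\PP\{\rho\|h\|\le\|(z+\rho\gamma)_-\|+1\},\\
&\PP\{\text{some $w$ with $\|w\|=\rho$ has } \|(z+Bw)_-\|\le1\}\\
&\hspace{4cm}\le2\,\PP\{\|(z+\rho\gamma)_-\|\le\rho\|h\|+2\}.
\end{align*}
\end{lemma}

\begin{proof}
Gordon's inequality \cite{Gor}, in the form of \cite[Theorem 3(i)]{TOH}, is the following. Let $\Gamma,g_1,g_2$ be independent and Gaussian, let $\xi$ and $\zeta$ range over compact sets, and let $\psi$ be continuous. For every real $\tau$,
\begin{multline*}
\PP\Big\{\min_\xi\max_\zeta\,[\zeta^\top\Gamma\xi+\psi(\xi,\zeta)]<\tau\Big\}\\
\le2\,\PP\Big\{\min_\xi\max_\zeta\,[\|\xi\|g_1^\top\zeta+\|\zeta\|g_2^\top\xi+\psi(\xi,\zeta)]\le\tau\Big\}.
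\end{multline*}

Suppose that the convex set $\{z+Bw:\|w\|\le\rho\}$ misses the open positive orthant. Separation gives a unit vector $\lambda\ge0$ whose inner product with every point of this set is nonpositive. Hence
$$\min_{\lambda\ge0,\,\|\lambda\|=1}\ \max_{\|w\|=\rho}\lambda^\top(z+Bw)\le0.$$
The corresponding min-max on the right of Gordon's inequality equals
$$\rho\|h\|+\min_{\lambda\ge0,\,\|\lambda\|=1}\lambda^\top(z+\rho\gamma)\ge\rho\|h\|-\|(z+\rho\gamma)_-\|.$$
Taking $\tau=1$ proves the first bound.

For the second, write $\|(z+Bw)_-\|=\max\{\lambda^\top(z+Bw):\lambda\le0,\ \|\lambda\|\le1\}$ and minimize over $\|w\|=\rho$. The corresponding min-max is
$$\min_w\max_\lambda\,[\lambda^\top(z+\rho\gamma)+\|\lambda\|h^\top w]\ge\|(z+\rho\gamma)_-\|-\rho\|h\|.$$
Take $\tau=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:red}]
All implied constants in this proof are absolute, and $K_0$ is taken sufficiently large. By \eqref{eq:range} and \eqref{eq:par},
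\begin{equation}\label{eq:sizes}
\frac s2\le d<s,\qquad \frac{s}{2m}\le\delta\le\frac{2s}m\le2K^{-16},\qquad \frac\Delta b\le2K^{-8}.
\end{equation}
There are at most $\exp(CK\log K)$ instances, and $s/K^{17}\ge K^{10}$. It is therefore enough to fix one instance and prove (a)--(c) with failure probability at most $\exp(-cs/K^{16})$.

Let $W$ be the $d$-dimensional space of vectors supported in $T$ and orthogonal to $u$. Let $V$ be the space of vectors supported outside $T$. Thus $\R^n=\R u\oplus W\oplus V$. For $\rho\ge0$ and $v\in V$, put
$$r=v^*-v,\qquad \sigma=\sqrt{\rho^2+\|r\|^2},$$
$$\Phi(\rho,v)=(1-K^{-7})\frac{2}{3\sqrt3}\Big(\sigma^3+\frac{3\eta Q(r)}{\sigma}\Big).$$

We claim that there is an absolute constant $C_1$ for which the following holds. Fix $(\rho,v)$ with $1/2\le\sigma\le K^2$, and fix $D\subset[m]$ with $|D|\le\Delta$. Then each of the following statements holds with probability at least $1-\exp(-cs/K^{16})$.
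\begin{itemize}
\item[(F)] If $\Phi(\rho,v)\le\rho^2-C_1K^{-8}\sigma^3$, then some $w\in W$ with $\|w\|\le\rho$ satisfies $y_i\ip{a_i,u/\delta+w+v}>0$ for all $i$.
\item[(I)] If $\Phi(\rho,v)\ge\rho^2+C_1K^{-8}\sigma^3$, then every $w\in W$ with $\|w\|=\rho$ satisfies $\sum_{i\notin D}\big(y_i\ip{a_i,u/\delta+w+v}\big)_-^2>1$.
\end{itemize}
We first deduce the theorem from these two claims, and then prove them.

\medskip
\emph{Step 1: the good event.}
We assume the conclusion of Lemma \ref{lem:vc}, together with
\begin{equation}\label{eq:good}
\|A\|\le3\sqrt{mn},\qquad \min_i|t(a_i)|\ge e^{-s},\qquad d_H(y,\sign(Au))\le sK.
\end{equation}
The first inequality fails with probability at most $e^{-mn/2}$, by the usual bound on the norm of a Gaussian matrix. For the others, note that $\ip{a_i,u}$ is independent of $q(a_i)$. Hence $t(a_i)$ has density at most $\delta/2$, and the second inequality fails with probability at most $m\delta e^{-s}\le2se^{-s}$.

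Next, $y_i\ne\sign\ip{a_i,u}$ requires $|\ip{a_i,u}|\le\delta|q(a_i)|$. This has probability at most $\delta\,\E|q(a_i)|\le\delta(\sqrt K+1)$. The Hamming distance in \eqref{eq:good} is thus binomial with mean at most $4s\sqrt K$. By the Chernoff bound it exceeds $sK$ with probability at most $e^{-s}$.

Let $\mathcal N$ be the set of pairs $(\rho,v)\in[0,\infty)\times V$ such that $1/2\le\sigma\le K^2$, $\|v\|_0\le Kb$, and $\rho$ and all entries of $v$ are multiples of $1/(mn)$. These numbers are at most $2K^2$ in absolute value. Since $\log(mn)\le K$,
$$|\mathcal N|\le n^{Kb}(5K^2mn)^{Kb+1}\le\exp(CK^2b)\le\exp(Cs/K^{17}).$$
There are at most $(m+1)^\Delta\le\exp(2s/K^{26})$ sets $D$. By a union bound, we may also assume that (I) holds for all $(\rho,v)\in\mathcal N$ and all $D$. The total failure probability is at most $\exp(-cs/K^{16})$.

\medskip
\emph{Step 2: proof of (a) and (b).}
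On the ball of radius $4\sqrt{mn}$, the explicit function $t$ has Lipschitz constant polynomial in $mn$. By \eqref{eq:good} and $\log(mn)\le s$, computing with $O(s)$ digits determines the sign of every $t(a_i)$. This proves (a).

Suppose that $G$ has an independent set of size $j$, and fix one such set $J$. Take $v=j^{-1/2}\sum_{l\notin J}u_l$ and $\rho=\sqrt2$. Then $r=j^{-1/2}\sum_{l\in J}u_l$, so that $\|r\|=1$, $Q(r)=0$ and $\sigma=\sqrt3$. Therefore
$$\Phi(\rho,v)=2-2K^{-7}\le\rho^2-C_1K^{-8}\sigma^3.$$
Outside one more event of probability $\exp(-cs/K^{16})$, claim (F) gives $\hat x=u/\delta+w+v$ with $y_i\ip{a_i,\hat x}>0$ for all $i$. The inequalities are strict, so after an arbitrarily small perturbation no entry of $\hat x$ in $T$ vanishes. Then $\|\hat x\|_0=d+1+(K-j)b=s$, which proves (b). We also have $\|\hat x-u/\delta-v^*\|\le2$, as used in Remark 1.

\medskip
\emph{Step 3: locating an approximate solution.}
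Let $x$ be an $(s,\Delta)$-solution, and let $D$ be the set of its wrong signs. By \eqref{eq:good}, $d_H(\sign(Ax),\sign(Au))\le2sK$. Lemma \ref{lem:vc} and \eqref{eq:sizes} give $\theta(x,u)\le CK\delta<\pi/4$. After multiplying $x$ by a positive number, we can write
$$x=u/\delta+w_0+v_0,\qquad w_0\in W,\quad v_0\in V,\quad \|w_0+v_0\|\le CK.$$
Wherever $x$ vanishes in $T$, the entry of $w_0$ equals $-1/(\delta\sqrt{d+1})$. The number of such indices is at most $\delta^2(d+1)\|w_0\|^2\le CK^{-30}s\le\Delta$. Hence
$$\|v_0\|_0\le s+2\Delta-(d+1)=(K-j)b+2\Delta\le Kb.$$
Let $f_l\in[0,1]$ be the fraction of the indices in $I_l$ at which $x$ vanishes. Since $b\sum_l(1-f_l)\le\|v_0\|_0$, we obtain
\begin{equation}\label{eq:sumf}
\sum_{l=1}^K f_l\ge j-4K^{-8}.
\end{equation}

Round $\|w_0\|$ and the entries of $v_0$ toward zero to multiples of $1/(mn)$, obtaining $\rho$ and $v$. Let $w$ be the nonnegative multiple of $w_0$ with norm $\rho$. Then
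$$\|A(x-u/\delta-w-v)\|\le3\sqrt{mn}\cdot\frac{1+\sqrt n}{mn}\le1.$$
As $y_i\ip{a_i,x}\ge0$ for $i\notin D$, this $w$ violates the conclusion of (I).

Write $r=v^*-v=r^0+r^1$, where $r^0$ agrees with $v^*$ on the zero set of $x$ and vanishes elsewhere. Since $v$ vanishes on that set, $r^0$ and $r^1$ have disjoint supports. Moreover $\ip{r^0,u_l}=f_l/\sqrt j$, and
\begin{equation}\label{eq:r0}
\|r^0\|^2=\frac1j\sum_lf_l\ge1-4K^{-8},\qquad Q(r^0)=j^{-3/2}P(f).
\end{equation}
In particular $1/2\le\sigma\le CK\le K^2$, so $(\rho,v)\in\mathcal N$. The hypothesis of (I) must therefore fail:
\begin{equation}\label{eq:feas}
\Phi(\rho,v)<\rho^2+C_1K^{-8}\sigma^3.
\end{equation}

\medskip
\emph{Step 4: proof of (c).}
We have $|Q(r)|\le K\sigma^3$, and so $\Phi(\rho,v)=(\frac2{3\sqrt3}+O(K^{-4}))\sigma^3$. Since $\rho^2\le\sigma^2$ and $\frac{2}{3\sqrt3}>\frac13$, inequality \eqref{eq:feas} gives $\sigma\le3$.

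The arithmetic--geometric mean inequality for $\rho^2/2$, $\rho^2/2$ and $\|r\|^2$ gives $\rho^2\|r\|\le2\sigma^3/(3\sqrt3)$. Multiplying \eqref{eq:feas} by $3\sqrt3\|r\|/(2\sigma^3)$, we find
$$\|r\|\Big(1+\frac{3\eta Q(r)}{\sigma^4}\Big)\le1+CK^{-7}.$$
The left side is positive. Squaring and using $(1+\tau)^2\ge1+2\tau$, we get
\begin{equation}\label{eq:sq}
\|r^0\|^2+\|r^1\|^2+\kappa\eta Q(r)\le1+CK^{-7},\qquad \kappa:=\frac{6\|r\|^2}{\sigma^4}\in\Big[\frac1{15},24\Big].
\end{equation}
The form $Q$ is $CK$-Lipschitz on the ball of radius $3$, so $Q(r)\ge Q(r^0)-CK\|r^1\|$. Completing the square,
$$\|r^1\|^2-C\kappa\eta K\|r^1\|\ge-C'\eta^2K^2=-C'K^{-8}.$$
Together with \eqref{eq:r0}, this turns \eqref{eq:sq} into $\eta j^{-3/2}P(f)\le CK^{-7}$. Since $j\le K$ and $\eta=K^{-5}$, we have $P(f)\le CK^{-1/2}$. By \eqref{eq:sumf},
\begin{equation}\label{eq:frac}
\sum_{l=1}^Kf_l-P(f)>j-1.
\end{equation}
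The vector $f$ depends only on $\supp(x)$. Appendix B shows that, under \eqref{eq:frac}, Algorithm \ref{alg:round} returns an independent set of size at least $j$. This proves (c).

\medskip
\emph{Step 5: the expected loss of one measurement.}
It remains to prove (F) and (I). Fix $(\rho,v)$ with $1/2\le\sigma\le K^2$. Let $a\in\R^n$ and $\gamma_0\in\R$ be independent and Gaussian, write $p,q,t$ for $p(a),q(a),t(a)$, and set
$$\ell=\big(\sign(t)\ip{a,u/\delta+v}+\rho\gamma_0\big)_-^2.$$
We show that
\begin{equation}\label{eq:mom}
m\,\E\ell=d\,\big[\Phi(\rho,v)+O(K^{-8})\sigma^3\big],\qquad \E\ell^k\le k!\,\delta\sigma(C\sigma^2)^k\quad(k\ge1).
\end{equation}

The variable $\gamma'=-\sign(t)\gamma_0$ is standard normal and independent of $a$. Put
$$Z_0=\ip{a,r}+\rho\gamma',\qquad Z=Z_0+p.$$
Then $g=Z_0/\sigma$ is standard normal, and $\ell=(\sign(t)(t-Z))_-^2$. Thus, almost surely, $\ell=(t-Z)^2$ if $t$ lies between $0$ and $Z$, and $\ell=0$ otherwise.

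The pair $(Z,q)$ is independent of $\ip{a,u}$. Given this pair, $t$ has density $\frac{\delta}{\sqrt{2\pi}}\exp(-\delta^2(t-q)^2/2)$. Integrating between $0$ and $Z$ gives $\E\ell^k\le\delta\,\E|Z|^{2k+1}$. Since $|Z|\le\sigma(|g|+2)$, the second part of \eqref{eq:mom} follows.

On the interval of integration, the exponential factor lies between $1-\delta^2(|Z|+|q|)^2/2$ and $1$. By H\"older's inequality,
$$\E\big[|Z|^3(|Z|+|q|)^2\big]\le C\sigma^3(\sigma^2+K)\le CK^4\sigma^3.$$
As $\delta\le2K^{-16}$, we obtain
\begin{equation}\label{eq:cube}
\E\ell=\frac{\delta}{3\sqrt{2\pi}}\big[\E|Z|^3+O(K^{-8})\sigma^3\big].
\end{equation}

The definition of $p$ implies $|p|\le1$, $p^2\le\eta^2Q(a)^2$ and $|p-\eta Q(a)|\le\eta^2Q(a)^2$. Taylor's formula for $|\cdot|^3$ therefore gives
$$\Big||Z|^3-|Z_0|^3-3\eta Z_0|Z_0|Q(a)\Big|\le3(Z_0^2+|Z_0|+1)\,\eta^2Q(a)^2.$$
By Minkowski's inequality, $(\E Q(a)^4)^{1/4}\le CK$. The right side thus has expectation at most $C\sigma^2\eta^2K^2=O(K^{-8})\sigma^3$.

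We compute the first-order term exactly. The variables $\xi_l=\ip{a,u_l}$ are independent and standard normal, and their correlations with $g$ are $\omega_l=\ip{r,u_l}/\sigma$. Given $g$, the vector $\xi$ is normal with mean $g\omega$ and covariance $I-\omega\omega^\top$. So, for $\lambda\in\R^K$,
$$\E\big[e^{\ip{\lambda,\xi}-\|\lambda\|^2/2}\,\big|\,g\big]=e^{g\ip{\lambda,\omega}-\ip{\lambda,\omega}^2/2}.$$
For a triple $E$, comparing the coefficients of $\prod_{l\in E}\lambda_l$ gives the Hermite identity
$$\E\Big[\prod_{l\in E}\xi_l\,\Big|\,g\Big]=(g^3-3g)\prod_{l\in E}\omega_l.$$
Hence $\E[Q(a)\mid g]=(g^3-3g)Q(r)/\sigma^3$. Let $\mu=\E|g|^3=4/\sqrt{2\pi}$. Since $\E|g|^5=4\mu$,
$$\E\big[Z_0|Z_0|Q(a)\big]=\frac{Q(r)}{\sigma}\big(\E|g|^5-3\E|g|^3\big)=\frac{\mu Q(r)}\sigma.$$
Substituting into \eqref{eq:cube},
$$m\,\E\ell=\frac{2m\delta}{3\pi}\Big[\sigma^3+\frac{3\eta Q(r)}\sigma+O(K^{-8})\sigma^3\Big].$$
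By the choice of $\delta$, this is the first part of \eqref{eq:mom}.

\medskip
\emph{Step 6: proof of (F) and (I).}
Let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of $W$. The vectors $y$ and $z=\diag(y)A(u/\delta+v)$ depend only on $Au$ and on the columns of $A$ outside $T$. Given these, $B=\diag(y)AU$ is a Gaussian $m\times d$ matrix. We delete the rows in $D$, taking $D=\emptyset$ for (F), apply Lemma \ref{lem:gor} conditionally, and average.

The quantity $H=\sum_{i\notin D}(z_i+\rho\gamma_i)_-^2$ appearing in that lemma is a sum of $m-|D|$ independent copies of $\ell$. Bernstein's inequality \cite[Section 2.8]{BLM} says that independent variables with $\sum_i\E|X_i|^k\le k!\,\nu\beta^{k-2}/2$ for all $k\ge2$ satisfy
$$\PP\Big\{\Big|\sum_i(X_i-\E X_i)\Big|\ge\tau\Big\}\le2\exp\Big(-\frac{\tau^2}{2(\nu+\beta\tau)}\Big).$$
By \eqref{eq:mom} and $m\delta\le2d$, it applies to $H$ with $\nu=Cd\sigma^5$ and $\beta=C\sigma^2$. Take $\tau=K^{-8}d\sigma^3$, and note that $|D|/m\le K^{-8}$. Apply it also to $\|h\|^2$ with $\tau=K^{-8}d$. Outside an event of probability $4\exp(-cs/K^{16})$, we get
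$$H=d\,[\Phi(\rho,v)+O(K^{-8})\sigma^3],\qquad \rho^2\|h\|^2=d\,[\rho^2+O(K^{-8})\sigma^3].$$
Since $\sqrt d\ge K^{13}$, we then also have $4\rho\|h\|+4\le C\sigma\sqrt d\le K^{-8}d\sigma^3$.

Choose $C_1$ larger than one plus the sum of the two implied constants. Under the hypothesis of (I), we obtain $H>(\rho\|h\|+2)^2$. Under the hypothesis of (F), we obtain $\rho^2\|h\|^2>H+4\rho\|h\|+4$, and hence $\rho\|h\|>\sqrt H+1$. Lemma \ref{lem:gor} now gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $(G,j)$ be an instance of large size $K$. We first choose $n$ so that Theorem \ref{th:red} applies.

For (a), take $n=K^L$ with a fixed integer $L\ge43/\alpha$, and use the sparsity $s'=K^{27}$ in place of $s$. Then $s'\le s$, $m\ge K^{16}s'$ and $\log(mn)\le K$. The signal in Theorem \ref{th:red}(b) has exactly $s'$ nonzero entries, so every solution is an $(s',0)$-solution.

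For (b) and (d), take $n=K^L$ with a fixed integer $L\ge27/(\alpha\min\{\alpha,\epsilon\})$. Then $s^\alpha$ and $s^\epsilon$ are at least $K^{27}$. Thus \eqref{eq:range} holds and $s^{1-\epsilon}\le s/K^{27}$.

For (c), take $n=2^{\lceil2K^{9/10}\rceil}$. Then $\log^{30}n\ge K^{27}$, $\log^{18}n\ge K^{16}$ and $\log(mn)\le K$. Again \eqref{eq:range} holds, and $s/\log^{30}n\le s/K^{27}$.

In each case the exceptional probability in Theorem \ref{th:red} is at most $\exp(-K^{10})$, which is smaller than any inverse polynomial in $n$.

Suppose that the task in (a), (b) or (c) is tractable. Draw a Gaussian matrix, compute $y$, run the decoder, and apply Algorithm \ref{alg:round}, stopping each procedure at its time bound. Accept only if the result is an independent set of size at least $j$. Only $\poly(n)$ digits of the matrix are read, and these can be sampled in time $\poly(n)$ within total variation distance $2^{-n}$.

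An instance without an independent set of size $j$ is never accepted. By Theorem \ref{th:red}, any other instance is accepted with probability at least
$$\frac12\Big(\frac1{\poly(n)}-\exp(-K^{10})\Big)-2^{-n}\ge\frac1{\poly(n)}.$$
Repetition gives an algorithm with one-sided error and running time $\poly(n)$. In (a) and (b) this time is polynomial in $K$, so $\mathrm{NP}=\mathrm{RP}$. In (c) it is $2^{o(K)}$. Vertex cover could then be decided in time subexponential in the number of vertices plus edges. By the sparsification lemma \cite{IPZ}, this contradicts the randomized exponential time hypothesis.

For (d), the Borel--Cantelli lemma shows that almost surely $A^{(n)}$, with $n=K^L$, satisfies the conclusion of Theorem \ref{th:red} for all large $K$. Fix such a sequence and suppose that decoding circuits exist. Take as advice the circuit for $n=K^L$ and the first $O(s)$ digits of the entries of $A^{(n)}$. With this advice, the procedure above decides every instance of size $K$ deterministically in polynomial time. Hence $\mathrm{NP}\subset\mathrm{P/poly}$.
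\end{proof}

\begin{proof}[Proof of Theorem \ref{th:up}]
The main theorem of \cite{MM}, whose sample bound is also recorded in \cite[Fact 2.6]{MMu}, is the following. Let $\varepsilon,\beta\in(0,1)$ and
$$m\ge\frac C\varepsilon\Big(s\log\frac{en}s+s\log\frac{2e}\varepsilon+\log\frac1\beta\Big)\sqrt{\log\frac{2e}\varepsilon}.$$
With probability at least $1-\beta$, for every $s$-sparse unit vector $\hat x$, the $k$th iterate of normalized BIHT is an $s$-sparse unit vector within distance $2^{2^{-k}}\varepsilon^{1-2^{-k}}$ of $\hat x$.

Take $\beta=e^{-s}$ and $\varepsilon=C's\log^{3/2}(mn)/m$ with $C'$ large. If $\varepsilon\ge1$, the assertion is trivial because there are only $m$ signs. Otherwise the condition on $m$ holds. For $k=\lceil\log_2\log_2(2m)\rceil$, the distance is at most $\varepsilon(2m)^{2^{-k}}\le2\varepsilon$, so $\theta(x,\hat x)\le\pi\varepsilon$. Lemma \ref{lem:vc} bounds the number of wrong signs by $2m\varepsilon+Cs\log(mn)$.
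\end{proof}

\section{Rounding a Support to an Independent Set}

Algorithm \ref{alg:round} is the classical deletion method, derandomized by conditional expectations \cite{AS}. The function $\Psi(f)=\sum_lf_l-P(f)$ is affine in each coordinate, so the loop never decreases it. After the loop, $\Psi(f)$ is the integer $|J|-\#\{E\in G:E\subset J\}$. Under \eqref{eq:frac}, this integer is at least $j$. The last step removes at most one vertex for each member of $G$ contained in $J$, and so leaves an independent set of size at least $j$.

\begin{algorithm}[htb]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\REQUIRE a support $S\subset[n]$, the family $G$, the blocks $I_1,\dots,I_K$
\STATE Set $f_l=|I_l\setminus S|/b$ for $l\in[K]$.
\FOR{$l=1,\dots,K$}
\STATE Replace $f_l$ by a value in $\{0,1\}$ that maximizes $\Psi(f)$.
\ENDFOR
\STATE Set $J=\{l:f_l=1\}$.
\STATE While $J$ contains some $E\in G$, remove one element of $E$ from $J$.
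\ENSURE $J$
\end{algorithmic}
\end{algorithm}

\end{document}
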